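\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\DeclareMathOperator{\Liq}{Liq}
\newcommand{\R}{\mathbb R}\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\sC}{\mathcal C}\newcommand{\sF}{\mathcal F}\newcommand{\sU}{\mathcal U}
\newcommand{\uld}{\underline\lambda}\newcommand{\old}{\overline\lambda}
\newcommand{\tS}{\tilde S}\newcommand{\hd}{\hat\delta}
\newcommand{\one}{\mathbf e}\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Well-posedness with transaction costs]{The exact range of
well-posedness in optimal investment and consumption with transaction costs}
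\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, S\^irbu and \v Zitkovi\'c determined the power utilities for which
the Davis--Norman problem has a finite value. We determine all
nondecreasing concave utilities with this property. The market has a
nonnegative interest rate and any number of geometric Brownian stocks,
with nondegenerate covariance and positive proportional costs on each.
The main result gives, up to a constant factor, the least capital that
finances a prescribed distribution of lifetime consumption. It depends
on a single exponent $p_*\in(0,1]$, and shows that financeable
consumption is bounded in the Lorentz space $L^{p_*,1}$ and that this
bound is optimal. Well-posedness is then equivalent to an integral test.
Up to a constant factor in initial wealth, the market is equivalent to
one frictionless Black--Scholes market for all utilities at once. If
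$p_*<1$, one consistent price is, up to such a factor, a shadow price
for all of them.
\end{abstract}

\maketitle

\section{Introduction}

In the infinite-horizon problem of Merton \cite{Mer69}, a patient
investor with good investment opportunities can obtain infinite expected
utility. Transaction costs make these opportunities worse, and may
restore a finite value. Deciding whether they do is the first step in
any analysis of the frictional problem. For power utilities and one
stock the answer is known. This paper asks how far it can be extended.

\subsection{Existing work}
The problem with proportional costs was solved, under restrictions on the
parameters or a finiteness assumption, by Davis and Norman \cite{DN90}
and Shreve and Soner \cite{SS94}. Choi, S\^irbu and \v Zitkovi\'c
\cite{CSZ13} extended the shadow-price method of \cite{KM10} to power
utilities, and found an explicit necessary and sufficient condition for
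a finite value. In the most delicate regime, the logarithmic spread must
exceed a constant $C$. At the spread $C$ itself the value is infinite.

Hobson, Tse and Zhu \cite{HTZ19a} derived this condition by primal
methods and evaluated $C$. It has been extended to markets with an
additional liquid stock \cite{HTZ19b,Cho20}, and to Epstein--Zin
preferences \cite{HHT24}. For two costly stocks, Jeon, Kim and Oh
\cite[Theorem 2.1]{JKO26} recently showed that the power $p\in(0,1)$
gives a finite value exactly when the impatience rate exceeds the optimal
growth rate of the $p$-th moment of wealth.

All of these characterizations concern homothetic preferences. By
comparison they settle utilities that are bounded above by a good power
or below by a bad one. They leave open those that grow at almost the
critical rate, even if only along a sequence. Without transaction costs,
an integral condition for general utilities goes back to Karatzas,
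Lehoczky, Sethi and Shreve \cite{KLSS86}. We know of no counterpart with
transaction costs, where a general utility leads to a free-boundary
problem for a partial differential equation.

Our main object is the cost of a distribution. It was introduced for
complete markets by Dybvig \cite{Dyb88}, and studied under frictions, on
finite state spaces, by Jouini and Kallal \cite{JK01}.

\subsection{Contributions}
We work with any number of geometric Brownian stocks, all of them costly
to trade, and with a nondegenerate covariance matrix. The results are of
two kinds.

\medskip
\noindent\emph{A lower bound and a matching construction.}
Measure time and chance by $\nu=\delta e^{-\delta t}dt\otimes\PP$, where
$\delta$ is the impatience rate. In these terms, the theorem of
\cite{CSZ13} says that financeable consumption is bounded in $L^p(\nu)$,
$0<p<1$, exactly when $p$ is below a critical exponent $p_*$. We prove
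that a consumption process $c$ costs at least a constant multiple of its
Lorentz quasi-norm
\[
 \|c\|_{p_*,1}=\int_0^\infty\nu(c>a)^{1/p_*}\,da ,
\]
and we construct strategies that match this bound, up to a constant,
for every distribution. At zero interest rate both bounds carry an
additional logarithmic factor (Theorem \ref{thm:main}).

\medskip
\noindent\emph{Consequences for well-posedness and shadow prices.}
We obtain an integral test for well-posedness that is necessary and
sufficient for every nondecreasing concave utility. We also obtain a
two-sided formula for the value when $U(0)=0$, and an optimal strategy
whenever the problem is well posed and $U'(\infty)=0$, with no condition
on asymptotic elasticity (Theorem \ref{thm:test}). Up to a constant
factor in wealth, transaction costs act on all investors with a given
impatience rate as one and the same change of the Sharpe ratio. If
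$p_*<1$, a single consistent price is a shadow price for all of these
investors, again up to a constant factor (Theorem \ref{thm:shadow}).

For one stock, $p_*$ is explicit. At the critical spread of \cite{CSZ13},
a utility that grows like $c^p/(\log c)^\gamma$ has a finite value
exactly when $\gamma>1-p$ (Corollary \ref{cor:one}). For several stocks
we identify $p_*$ through a growth rate, and do not claim a closed form.

\subsection{Organization}
Section \ref{sec:model} contains the model and the statements, and
Section \ref{sec:ideas} an informal account of the argument. Section
\ref{sec:growth} collects estimates on the growth of wealth. The three
theorems are proved in Sections \ref{sec:main}, \ref{sec:test} and
\ref{sec:shadow}.

\section{The Model and the Main Results}\label{sec:model}

\subsection{The market}
Let $B$ be a $d$-dimensional Brownian motion on the canonical space, with
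the augmented natural filtration $(\sF_t)$. There is a bond
$S^0_t=e^{rt}$ with $r\ge0$, and there are $d\geq1$ stocks,
\[
 dS^i_t=S^i_t\big((r+\mu_i)\,dt+\sigma_i\cdot dB_t\big),\qquad S^i_0=1 .
\]
The matrix $\sigma$ with rows $\sigma_i$ is invertible. Stock $i$ is sold
at $(1-\uld_i)S^i$ and bought at $(1+\old_i)S^i$, where $\uld_i\in(0,1)$
and $\old_i>0$. We fix an impatience rate $\delta>0$.

The letter $K$ denotes a constant in $[1,\infty)$ that may change from
line to line. Unless stated otherwise, it depends only on the market and
on $\delta$. We write $f\asymp g$ if $f/K\le g\le Kf$, infinite values
included.

\subsection{Solvency and admissible strategies}
A position $z\in\R^{d+1}$ lists the amounts held in the bond and the
stocks, at the prices $S^i$. Its \textbf{liquidation value} is
\[
 \Liq(z)=\min_{k\in D}k\cdot z,\qquad
 D=\{1\}\times\prod_{i=1}^d[1-\uld_i,1+\old_i].
\]
A \textbf{strategy} consists of cumulative purchases $P^i$, sales $Q^i$
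and withdrawals $W$. These processes are adapted, right-continuous and
nondecreasing, and vanish at time $0-$. The position starts at
$X_{0-}=z$ and follows
\begin{align*}
 dX^i_t&=X^i_{t-}\big((r+\mu_i)\,dt+\sigma_i\cdot dB_t\big)+dP^i_t-dQ^i_t,
 \qquad i\ge1,\\
 dX^0_t&=rX^0_t\,dt-\sum_i(1+\old_i)\,dP^i_t+\sum_i(1-\uld_i)\,dQ^i_t-dW_t .
\end{align*}
The strategy is \textbf{admissible} if $\Liq(X_t)\ge0$ for all $t$, a.s.
It has \textbf{capital} $x$ if $z=(x,0,\dots,0)$. A progressive process
$c\ge0$ is \textbf{financeable} from $x$, written $c\in\sC(x)$, if
$W=\int_0^\cdot c_t\,dt$ for some admissible strategy with capital $x$.

We state the results for initial positions in cash. Nothing is lost,
since a strictly solvent $z$ can be sold for $\Liq(z)>0$ and bought for
$-\Liq(-z)$.

\subsection{Utility functions and consumption profiles}
A \textbf{utility function} is any nondecreasing concave
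$U:(0,\infty)\to\R$. We put $U(0)=U(0+)$ and write $U'$ for the right
derivative. The value of the problem is
\[
 u(x)=\sup_{c\in\sC(x)}\sU(c),\qquad
 \sU(c)=\EE\int_0^\infty e^{-\delta t}U(c_t)\,dt=\frac1\delta\int U(c)\,d\nu ,
\]
where $\nu$ is the probability measure $\delta e^{-\delta t}dt\otimes\PP$
on the progressive sets. We set $\sU(c)=-\infty$ if the negative part
$U^-(c)$ is not integrable.

A \textbf{profile} is a nonincreasing right-continuous function
$F:(0,\infty)\to[0,1]$. The profile of $c$ is $F_c(a)=\nu(c>a)$. If
$F_{c'}\ge F_c$, then $\sU(c')\ge\sU(c)$ for every $U$. The
\textbf{price} of a profile is
\[
 \Pi(F)=\inf\{x>0:\ F_c\ge F\text{ for some }c\in\sC(x)\}.
\]

\subsection{Consistent prices}
A \textbf{consistent price} is an It\^o process $\tS$ with
$(1-\uld_i)S^i\le\tS^i\le(1+\old_i)S^i$ for $i=1,\dots,d$. Let $u(\tS;x)$
be the value when the bond and $\tS$ are traded without costs and wealth
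must stay nonnegative. Integration by parts gives $u(x)\le u(\tS;x)$, as
in \cite[Proposition 2.1]{CSZ13}. If equality holds, $\tS$ is a
\textbf{shadow price} for $U$ and $x$.

\subsection{The main results}
For $p\in(0,1]$, set
\[
 v_t(p)=\sup\EE[\Liq(X_t)^p],\qquad
 \Lambda(p)=\sup_{t>0}\frac{\log v_t(p)}t ,
\]
where the first supremum is over admissible strategies with capital $1$.
The \textbf{critical exponent} is
\[
 p_*=\max\{p\in(0,1]:\Lambda(p)\le\delta\}.
\]
It exists by Lemma \ref{lem:Lambda}. For $s\in[0,1]$, define
\[
 \Phi(s)=\begin{cases}s^{1/p_*},&r>0,\\[2pt]
 s^{1/p_*-1}\log\frac1{1-s},&r=0.\end{cases}
\]

\begin{theorem}\label{thm:main}
Uniformly over all profiles $F$,
\[
 \Pi(F)\asymp\int_0^\infty\Phi(F(a))\,da .
\]
\end{theorem}

In particular, $\sC(1)$ is bounded in $L^{p_*,1}(\nu)$. Conversely, every
$f\ge0$ with $\|f\|_{p_*,1}\le1/K$ and $\nu(f>0)\le\frac12$ is dominated
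in distribution by an element of $\sC(1)$. Thus financeable consumption
has no better integrability property that depends only on its
distribution.

\begin{theorem}\label{thm:test}
For a utility function $U$, the following are equivalent.
\begin{enumerate}
\item $-\infty<u(x)<\infty$ for some $x>0$.
\item $-\infty<u(x)<\infty$ for all $x>0$, i.e., the problem is well posed.
\item Both of the following conditions hold:
\begin{align}
 r>0\quad&\text{or}\quad\int_0^1\log\big(1+U^-(a)\big)\,da<\infty,
 \label{eq:low}\\
 p_*=1\quad&\text{or}\quad\int_1^\infty U'(a)^{1/(1-p_*)}\,da<\infty .
 \label{eq:high}
\end{align}
\end{enumerate}
If they hold and $U'(\infty)=0$, then $u(x)$ is attained for every $x>0$.
Moreover, uniformly over $x>0$ and all utility functions with $U(0)=0$,
\begin{equation}\label{eq:value}
 u(x)\asymp U(x)+x^{p_*}\Big(\int_x^\infty U'(a)^{1/(1-p_*)}\,da\Big)^{1-p_*},
\end{equation}
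where the second term is omitted if $p_*=1$.
\end{theorem}

The integral in \eqref{eq:high} is the one in \cite{KLSS86}, with $p_*$
in place of the frictionless exponent. The next theorem explains why.
Since $\delta\ge\Lambda(p_*)\ge rp_*$, we may define
\[
 \theta_*=\sqrt{2(\delta-rp_*)(1-p_*)/p_*}.
\]
Let $u_*$ be the value in the frictionless one-stock Black--Scholes
market with interest rate $r$ and Sharpe ratio $\theta_*$.

\begin{theorem}\label{thm:shadow}
There is a constant $K$ with the following properties.
\begin{enumerate}
\item For every utility function and every $x>0$,
$\ u_*(x/K)\le u(x)\le u_*(Kx)$.
\item If $p_*<1$, there is a consistent price $\tS$ such that, for every
utility function and every $x>0$,
\[
 u(x)\le u(\tS;x)\le u(Kx).
\]
\end{enumerate}
Both $K$ and $\tS$ depend only on the market and on $\delta$.
\end{theorem}

\begin{remark}
Let $p=p_*<1$. By H\"older's inequality, \eqref{eq:high} implies
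$U(a)=o(a^p)$ as $a\to\infty$. No rate can be added to this statement.
Given a function $\eps(a)\to0$, choose $1\le a_k\uparrow\infty$ with
$\eps(a_k)\le2^{-k}$, and let
\[
 U(a)=\sum_{k\ge1}2^{-k}a_k^{p-1}\,(a\wedge a_k).
\]
Then $U'$ has norm at most $1$ in $L^{1/(1-p)}(0,\infty)$, while
$U(a_k)\ge\eps(a_k)a_k^p$. If $a_k$ grows fast enough, $U$ also has
asymptotic elasticity $1$ in the sense of \cite{KS99}. The problem is
nevertheless well posed and has a solution.
\end{remark}

\subsection{The case of one stock}
Take the model of \cite{CSZ13}, so that $d=1$, $r=0$ and $\mu>0$. Put
$L=\log\frac{1+\old}{1-\uld}$ and, for $p\in(0,1]$,
\[
 g_p(\pi)=\mu\pi-\tfrac12(1-p)\sigma^2\pi^2-\frac\delta p,\qquad
 C(p)=\int_{\{g_p>0\}}
 \frac{g_p(\pi)\,d\pi}{\pi(1-\pi)\big(\frac12\sigma^2\pi(1-\pi)-g_p(\pi)\big)} .
\]
We use $C(p)$ only if $g_p(1)<0$. In that case the integrand is
positive. By \cite[Theorem 2.6]{CSZ13}, the utility $c^p/p$ with $0<p<1$
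is well posed if and only if
\begin{equation}\label{eq:CSZ}
 g_p(1)<0\quad\text{and}\quad C(p)<L .
\end{equation}
The integral for $C$ in \cite{CSZ13} takes the form above under the
substitution $l_{u,d}(k)=(1-p)/(p\pi)$; see also \cite{HTZ19a}.

\begin{corollary}\label{cor:one}
Let $d=1$, $r=0$ and $\mu>0$. Then $p_*$ is the supremum of the
$p\in(0,1)$ that satisfy \eqref{eq:CSZ}. Moreover:
\begin{enumerate}
\item If $p\in(0,1)$, $g_p(1)<0$ and $L=C(p)$, then $p_*=p$. A utility
with $U'(a)=a^{p-1}(\log(e+a))^{-\gamma}$, $\gamma\ge0$, is then well
posed if and only if $\gamma>1-p$.
\item If $\delta>\mu$, then $p_*=1$ if and only if $L\ge C(1)$, and
\[
 C(1)\le\frac{\mu^3}{3\sigma^2(\delta-\mu)^2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:test}, a power $p\in(0,1)$ is well posed exactly when
$p<p_*$. This gives the formula for $p_*$. The function $g_p$ is strictly
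increasing in $p$, and the integrand of $C(p)$ is strictly increasing in
the value $g_p(\pi)$. So $C$ is nondecreasing, and strictly increasing
where it is positive. Together with \eqref{eq:high}, this proves (1).

If $\delta>\mu$, then $g_p(1)<0$ for all $p\le1$, and $C(p)\uparrow C(1)$
as $p\uparrow1$ by monotone convergence. Finally,
$C(1)\le2\sigma^{-2}\int_{\delta/\mu}^\infty(\mu\pi-\delta)(\pi-1)^{-4}d\pi$,
which is the stated bound.
\end{proof}

When $p_*=1$ we have $\theta_*=0$. Then $u<\infty$ for every concave
utility, including the linear one, and access to the stock is worth at
most a fixed factor in wealth. For $\mu=0.02$, $\sigma=0.3$ and
$\delta=0.1$, a spread $L=0.005$ is enough. Guasoni and Mayerhofer
\cite{GM19} found a related effect of transaction costs on a risk-neutral
investor with a long-run average criterion.

\section{Main ideas behind the proofs}\label{sec:ideas}

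This section is informal. Suppose that $p=p_*<1$.

The starting point is that $v_t(p)\asymp e^{\delta t}$, with no
polynomial correction. Stopping a nearly optimal strategy shows that one
unit of capital can reach the level $a$ at a time $\tau$ with
$\EE e^{-\delta\tau}$ of order $a^{-p}$. Hence consumption at rate $1$ on
a set of small $\nu$-measure $s$ can be bought for about $s^{1/p}$. To
finance a profile, we open one such account for each dyadic level of
consumption.

The lower bound must show that these accounts cannot share their capital.
In a complete market this follows from the linearity of prices. Here
prices are only sublinear, and different levels could be priced by
different consistent prices. We argue on the primal side instead. We cut
a given consumption process into its dyadic layers, as in the truncation
method for Sobolev inequalities \cite{Maz11}, and reinvest each layer up
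to a common distant horizon. The $L^p$ quasi-norm is \emph{superadditive}
on nonnegative variables when $p<1$. So the contributions of the layers
add up, and their sum cannot beat the optimal growth.

For Theorem \ref{thm:shadow}(2), a dual variable that is nearly optimal
for one horizon turns out to be nearly optimal for all shorter ones. It
remains to let the horizon tend to infinity without losing the martingale
property.

\section{The growth of the liquidation value}\label{sec:growth}

\subsection{Operations on strategies}
Sums and positive multiples of admissible strategies are admissible,
because $\Liq$ is superadditive and homogeneous. A strategy may be
restarted at a stopping time $\tau$, with $\sF_\tau$-measurable capital,
by applying it to $B_{\tau+\cdot}-B_\tau$. Conversely, conditionally on
$\sF_\tau$, the continuation of an admissible strategy is an admissible
strategy from $X_\tau$; see \cite{CTT16} for this standard fact.

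Withdrawals may be postponed. If $W'\le W$, then replacing $W$ by $W'$
raises the bond position at time $t$ by
$(W-W')_t+r\int_0^te^{r(t-s)}(W-W')_s\,ds\ge0$.

\subsection{Price systems}
A \textbf{price system} is a continuous adapted process
$Z=(Z^0,\dots,Z^d)$ with values in the cone $\R_+D$, such that $Z^iS^i$
is a martingale for $i=0,\dots,d$. For an admissible strategy from $z$,
integration by parts shows that
\[
 Z_t\cdot X_t+\int_{[0,t]}Z^0dW
 +\sum_{i\ge1}\int_{[0,t]}\big((1+\old_i)Z^0-Z^i\big)dP^i
 +\sum_{i\ge1}\int_{[0,t]}\big(Z^i-(1-\uld_i)Z^0\big)dQ^i
\]
is a local martingale starting at $Z_0\cdot z$. All of its terms are
nonnegative, so
\begin{equation}\label{eq:budget}
 \EE[Z_t\cdot X_t]\le Z_0\cdot z .
\end{equation}

Let $\one=(1,\dots,1)$, $\theta=\sigma^{-1}\mu$ and
$H_t=e^{-rt}\mathcal E(-\theta\cdot B)_t$. Then $Hk$ is a price system
for each $k\in\R_+D$. Taking $Z=H\one$ gives, for capital $x$,
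\begin{equation}\label{eq:volume}
 \EE\int_{[0,\infty)}H\,d\Big(W+\sum_i(P^i+Q^i)\Big)\le Kx .
\end{equation}
Since $H$ is positive and continuous, it follows that countably many
admissible strategies with summable capitals can be added.

We also need a price system that leads from $k\in D$ to $\one$. For
$t\in[0,1]$ put $k(t)=(1-t)k+t\one$. Define $H^k$ like $H$, with
$\mu_i+k_i'(t)/k_i(t)$ in place of $\mu_i$. Then $H^k_tk(t)$ is a price
system on $[0,1]$, which we call the \textbf{bridge from $k$}. Its market
price of risk is bounded uniformly in $k$. Hence each negative moment of
$H^k_t$ is bounded uniformly in $k\in D$ and $t\le1$.

\subsection{Growth estimates}
If $\Liq(z)\ge0$, then $\sum_{i\ge1}(\uld_i\wedge\old_i)|z^i|\le\one\cdot z$.
Therefore
\begin{equation}\label{eq:leverage}
 \sum_{i\ge1}|z^i|\le K\,\one\cdot z\quad\text{and}\quad
 -\Liq(-z)\le K\,\one\cdot z .
\end{equation}

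\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is continuous on $(0,1]$, and
$rp\le\Lambda(p)\le Kp$. In particular $p_*$ is well defined, and
$\Lambda(p_*)=\delta$ if $p_*<1$.
\end{lemma}

\begin{proof}
Holding the bond gives the lower bound. Trades and withdrawals decrease
$\one\cdot X$, and by \eqref{eq:leverage} the rest of its drift is at
most $K\,\one\cdot X$. Thus $\EE\Liq(X_t)\le\EE[\one\cdot X_t]\le e^{Kt}$
for capital $1$. Jensen's inequality gives the upper bound.

The function $\Lambda$ is a supremum of the continuous convex functions
$p\mapsto t^{-1}\log\EE[\Liq(X_t)^p]$. It is therefore convex and lower
semicontinuous. Being finite, it is continuous on $(0,1]$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $p=p_*<1$ and $v_t=v_t(p)$. Then
\begin{equation}\label{eq:v}
 e^{\delta t}/K\le v_t\le e^{\delta t},\qquad t\ge0 .
\end{equation}
For every admissible strategy, stopping time $\tau$ and $t\ge0$,
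\begin{equation}\label{eq:cond}
 \EE[\Liq(X_t)^p\mid\sF_\tau]\le Ke^{\delta(t-\tau)}\Liq(X_\tau)^p
 \quad\text{on }\{\tau\le t\}.
\end{equation}
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:v} holds because $\Lambda(p)=\delta$.
Liquidating and restarting gives $v_{s+t}\ge v_sv_t$. As $v\ge1$, the
function $v$ is nondecreasing.

We claim that every admissible strategy from $z$ satisfies
\begin{equation}\label{eq:fromz}
 \EE[\Liq(X_t)^p]\le Kv_t\Liq(z)^p .
\end{equation}
Choose $k\in D$ with $k\cdot z=\Liq(z)$, and apply \eqref{eq:budget} to
the bridge from $k$. For $t\le1$, H\"older's inequality gives
\[
 \EE[(k(t)\cdot X_t)^p]\le\Liq(z)^p\,
 \EE\big[(H^k_t)^{-p/(1-p)}\big]^{1-p}\le K\Liq(z)^p .
\]
Since $\Liq(X_t)\le k(t)\cdot X_t$, this proves \eqref{eq:fromz} for
$t\le1$. By \eqref{eq:leverage}, the position $X_1$ can be bought for
$K\,\one\cdot X_1=K\,k(1)\cdot X_1$ in cash. Hence, for $t>1$,
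\[
 \EE[\Liq(X_t)^p\mid\sF_1]\le K(k(1)\cdot X_1)^p\,v_{t-1},
\]
and \eqref{eq:fromz} follows.

Applied conditionally, \eqref{eq:fromz} gives both \eqref{eq:cond} and
$v_{s+t}\le Kv_sv_t$. For $s,t>0$ and $n\in\N$ we therefore have
$v_s^{\lfloor nt/s\rfloor}\le v_{nt}\le(Kv_t)^n$. Letting $n\to\infty$
yields $s^{-1}\log v_s\le t^{-1}\log(Kv_t)$. The supremum over $s$ gives
the lower bound in \eqref{eq:v}.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

From now on we write $p=p_*$. If $p<1$, we put $q=p/(1-p)$, so that
$1+q=1/(1-p)$ and $1+1/q=1/p$. We use the convention
$e^{-\delta\infty}=0$.

\subsection{The lower bound}

\begin{lemma}\label{lem:super}
Let $p<1$. Let $\eta_1,\dots,\eta_m$ be positive numbers, and let
$\tau_1,\dots,\tau_m$ be stopping times with values in
$\N\cup\{\infty\}$. If an admissible strategy with capital $x$ has the
withdrawals $W_t=\sum_k\eta_k\ind_{\{\tau_k\le t\}}$, then
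\[
 \sum_k\eta_k\big(\EE e^{-\delta\tau_k}\big)^{1/p}\le Kx ,
\]
where $K$ does not depend on $m$.
\end{lemma}

\begin{proof}
Fix $n\in\N$. For each integer $j\le n$, choose a strategy with capital
$1$ and no withdrawals whose liquidation value at time $n-j$ has $p$-th
moment at least $v_{n-j}/2$. On $\{\tau_k=j\}$, invest the amount
$\eta_k$ in this strategy, restarted at time $j$. Let $Y_k$ be the
liquidation value of this account at time $n$, with $Y_k=0$ on
$\{\tau_k>n\}$. By \eqref{eq:v},
\[
 \EE Y_k^p\ge K^{-1}\eta_k^p\,e^{\delta n}\,\EE[e^{-\delta\tau_k};\tau_k\le n].
\]
The original strategy and the new accounts together form an admissible
strategy with capital $x$. Its liquidation value at time $n$ is at least
$\sum_kY_k$. The reverse Minkowski inequality gives
\[
 \sum_k(\EE Y_k^p)^{1/p}\le\Big(\EE\Big[\Big(\sum_kY_k\Big)^p\Big]\Big)^{1/p}
 \le xv_n^{1/p}\le xe^{\delta n/p}.
\]
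Divide by $e^{\delta n/p}$ and let $n\to\infty$.
\end{proof}

\begin{proposition}\label{pro:lorentz}
If $c\in\sC(x)$, then $\int_0^\infty F_c(a)^{1/p}\,da\le Kx$.
\end{proposition}

\begin{proof}
\emph{The case $p<1$.} For $k\in\Z$ and $y>0$, put
\[
 \Gamma^k_t=\int_0^t\ind_{\{c_s>2^k\}}\,ds,\qquad
 T^k_y=\inf\{t:\Gamma^k_t\ge y\}.
\]
Then $T^k_{y+1}\ge T^k_y+1$. A change of variable gives
\[
 F_c(2^k)=\delta\int_0^\infty\EE e^{-\delta T^k_y}\,dy
 \le K\int_0^1\EE e^{-\delta\lceil T^k_y\rceil}\,dy
 \le\frac K{1-p}\,\sup_{0<y\le1}y^p\,\EE e^{-\delta\lceil T^k_y\rceil}.
\]
So we can choose $y_k\in(0,1]$ such that $\tau_k=\lceil T^k_{y_k}\rceil$
satisfies $F_c(2^k)\le Ky_k^p\,\EE e^{-\delta\tau_k}$. Since
$\sum_k2^{k-1}\ind_{\{c>2^k\}}\le c$, we have
\[
 \sum_{|k|\le m}2^{k-1}y_k\ind_{\{\tau_k\le t\}}
 \le\sum_k2^{k-1}\Gamma^k_t\le\int_0^tc_s\,ds .
\]
The withdrawals on the left can therefore be financed with capital $x$.
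We apply Lemma \ref{lem:super} and let $m\to\infty$ to obtain
\[
 \int_0^\infty F_c(a)^{1/p}da\le\sum_k2^kF_c(2^k)^{1/p}
 \le K\sum_k2^{k-1}y_k\big(\EE e^{-\delta\tau_k}\big)^{1/p}\le Kx .
\]

\emph{The case $p=1$.} Here $v_t(1)\le e^{\delta t}$. Fix
$\delta'>\delta$. Consider the admissible strategies with capital $1$
that withdraw only at the times $n=1,2,\dots$, in random amounts
$\eta_n$. Let $M$ be the supremum of $\sum_ne^{-\delta'n}\EE\eta_n$ over
these strategies. It is finite, because $\EE\eta_n\le v_n(1)$.

Given such a strategy, use each $\eta_n$ as the capital of a copy of the
same strategy, restarted at time $n$. The result is a strategy of the
same kind, and its sum is the square of the original one. Thus
$M^2\le M$, and so $M\le1$. For $c\in\sC(x)$, we postpone the consumption
in each interval $(n-1,n]$ to the time $n$ and find
$\EE\int_0^\infty e^{-\delta't}c_t\,dt\le e^{\delta'}x$. Letting
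$\delta'\downarrow\delta$ gives
$\int_0^\infty F_c(a)\,da=\int c\,d\nu\le\delta e^\delta x$.
\end{proof}

The next lemma accounts for the logarithm in $\Phi$.

\begin{lemma}\label{lem:log}
For every progressive set $A$,
\[
 \Phi(\nu(A))\le K\Big(\nu(A)^{1/p}+\EE\int_0^\infty H_t\ind_A\,dt\Big).
\]
\end{lemma}

\begin{proof}
Only the case $r=0$ needs a proof. Let $s=\nu(A)$ and
$\beta=\delta+|\theta|^2$. We have $\EE H_t=1$ and
$\EE H_t^2=e^{|\theta|^2t}$. For each $T\geq0$, the Cauchy--Schwarz
inequality gives
\[
 \EE\int_0^\infty H_t\ind_A\,dt\ge T-\EE\int_0^TH_t\ind_{A^c}\,dt
 \ge T-\Big(\frac{(1-s)e^{\beta T}}{\delta\beta}\Big)^{1/2}.
\]
If $s=1$, the left side is infinite. Otherwise take
$T=\beta^{-1}\log\frac1{1-s}$. The right side is then at least
$(2\beta)^{-1}\Phi(s)$, provided that $s$ exceeds a constant $s_1<1$. For
$s\le s_1$ we have $\Phi(s)\le Ks^{1/p}$.
\end{proof}

For $c\in\sC(x)$, apply Lemma \ref{lem:log} to $A=\{c>a\}$ and integrate
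over $a$. Proposition \ref{pro:lorentz} and \eqref{eq:volume} give
$\int_0^\infty\Phi(F_c(a))\,da\le Kx$. As $\Phi$ is increasing, this
proves the lower bound on $\Pi(F)$ in Theorem \ref{thm:main}.

\subsection{The construction}

\begin{lemma}\label{lem:level}
Let $p<1$ and $a\ge1$. There are an admissible strategy with capital $1$
and a stopping time $\tau$ such that $\Liq(X_\tau)=a$ on
$\{\tau<\infty\}$ and $\EE e^{-\delta\tau}\ge a^{-p}/K$.
\end{lemma}

\begin{proof}
By \eqref{eq:v} there is a $t$ with $v_t\ge4a^p$. Take a strategy with
$\EE[\Liq(X_t)^p]\ge v_t/2$, and let $\tau=\inf\{s:\Liq(X_s)\ge a\}$.
Every jump satisfies $k\cdot\Delta X\le0$ for all $k\in D$. So the
right-continuous process $\Liq(X)$ never jumps upward, and
$\Liq(X_\tau)=a$ on $\{\tau<\infty\}$. By \eqref{eq:cond},
\[
 \tfrac12v_t\le a^p+Ka^pe^{\delta t}\,\EE e^{-\delta\tau}.
\]
The first term on the right is at most $v_t/4$. The claim now follows
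from \eqref{eq:v}.
\end{proof}

\begin{lemma}\label{lem:block}
For each $s\in(0,1]$ with $\Phi(s)<\infty$ there is a progressive set $A$
with $\nu(A)\ge s$ and $\ind_A\in\sC(K\Phi(s))$.
\end{lemma}

\begin{proof}
Suppose first that $p<1$. Run the strategy of Lemma \ref{lem:level} with
capital $1/a$, liquidate at time $\tau$, and consume at rate $1$ on
$A=[\tau,\tau+1)$. Then
$\nu(A)=(1-e^{-\delta})\EE e^{-\delta\tau}\ge s_0a^{-p}$ for a constant
$s_0\in(0,1)$. For $s\le s_0$ we take $a=(s_0/s)^{1/p}$. The capital is
then $(s/s_0)^{1/p}\le K\Phi(s)$.

If $p=1$, or if $p<1$ and $s>s_0$, we use only the bond. Let $A=[0,T)$
with $T=\delta^{-1}\log\frac1{1-s}$. Then $\nu(A)=s$, and the capital
needed is at most $T\wedge r^{-1}\le K\Phi(s)$.
\end{proof}

Let $F$ be a profile with $\int_0^\infty\Phi(F(a))\,da<\infty$. For
$k\in\Z$, let $A_k$ be the set that Lemma \ref{lem:block} provides for
$s=F(2^k)$, or the empty set if $F(2^k)=0$. The process
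$c=\sum_k2^{k+1}\ind_{A_k}$ is financeable from the capital
\[
 K\sum_k2^{k+1}\Phi(F(2^k))\le4K\int_0^\infty\Phi(F(a))\,da .
\]
For $a\in[2^k,2^{k+1})$ we have $F_c(a)\ge\nu(A_k)\ge F(a)$. This
completes the proof of Theorem \ref{thm:main}.\qed

\section{Proof of the integral test}\label{sec:test}

We divide the proof of Theorem \ref{thm:test} into four claims.

\medskip
\noindent\textbf{Claim 1:} \emph{The estimate \eqref{eq:value} holds.}
If $U(0)=0$, then $\delta\,\sU(c)=\int_0^\infty U'(a)F_c(a)\,da$. For
$c\in\sC(x)$ and $b>0$, Proposition \ref{pro:lorentz} and H\"older's
inequality give
\begin{equation}\label{eq:tail}
 \int_b^\infty U'(a)F_c(a)\,da\le
 \begin{cases}Kx^p\big(\int_b^\infty U'(a)^{1+q}\,da\big)^{1-p},&p<1,\\
 KxU'(b),&p=1.\end{cases}
\end{equation}
With $b=x$ and $xU'(x)\le U(x)$, this proves the upper bound.

By concavity and scaling, $u(Kx)\le Ku(x)$. So Theorem \ref{thm:main}
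shows that $\int_0^\infty U'F\,da\le Ku(x)$ for every profile with
$F\le\frac12$ and $\int_0^\infty F^{1/p}da\le x$. The choice
$F=\frac12\ind_{(0,x)}$ gives $U(x)\le Ku(x)$. If $p<1$ and $U'(x)>0$,
take $M>x$ and set
\[
 I=\int_0^MU'(a\vee x)^{1+q}\,da,\qquad
 F(a)=\tfrac12(x/I)^p\,U'(a\vee x)^q\,\ind_{\{a<M\}} .
\]
Since $I\ge xU'(x)^{1+q}$ and $q=p(1+q)$, this profile satisfies both
conditions. Moreover, $\int_0^\infty U'F\,da\ge\frac12x^pI^{1-p}$. Letting
$M\to\infty$ proves the lower bound.

\medskip
\noindent\textbf{Claim 2:} \emph{For each $x>0$, we have $u(x)>-\infty$
if and only if \eqref{eq:low} holds.}
If $r>0$, the constant rate $rx$ is financeable. If $U(0)>-\infty$, both
statements are trivially true. So let $r=0$, and let $h=1+U^-$ be
unbounded.

Suppose that $c\in\sC(x)$ and $M=\int h(c)\,d\nu<\infty$. Markov's
inequality gives $1-F_c(a)\le M/h(a)$. For small $a$ we thus have
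$F_c(a)\ge\frac12$ and $\Phi(F_c(a))\ge2^{1-1/p}\log(h(a)/M)$. Theorem
\ref{thm:main} now implies \eqref{eq:low}.

Conversely, assume \eqref{eq:low} and let $F=(1-h^{-2})\ind_{(0,\eps)}$.
Then $\int_0^\infty\Phi(F)\,da\le2\int_0^\eps\log h\,da$. For small
$\eps$ there is therefore a $c\in\sC(x)$ with $F_c\ge F$. It satisfies
$\nu(h(c)\ge y)\le y^{-2}$ for $y>h(\eps)$, so $U^-(c)$ is integrable.

\medskip
\noindent\textbf{Claim 3:} \emph{Assume \eqref{eq:low}. For each $x>0$,
we have $u(x)<\infty$ if and only if \eqref{eq:high} holds.}
Let $U_1(a)=\int_0^aU'(b\vee1)\,db$. This is a utility function with
$U_1(0)=0$. By Claim 1, its value is finite for all capitals if
\eqref{eq:high} holds, and infinite for all capitals otherwise. The
inequality $U\le U(1)+U_1$ gives one implication. For the other, Claim 2
provides a $c^0\in\sC(x/2)$ such that $U^-(c^0)$ is integrable. For
$c\in\sC(x/2)$ we have $c+c^0\in\sC(x)$ and
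\[
 U(c+c^0)\ge U(c^0\wedge1)+U_1(c)-U_1(1).
\]
Claims 2 and 3 together prove the equivalence of (1), (2) and (3).

\medskip
\noindent\textbf{Claim 4:} \emph{If the problem is well posed and
$U'(\infty)=0$, then $u(x)$ is attained.}
We use convex compactness and uniform integrability, as in \cite{KS03}.
Take a maximizing sequence $c^n\in\sC(x)$, with purchases $P^{n,i}$ and
sales $Q^{n,i}$. By \eqref{eq:volume}, we may apply the theorem of
Koml\'os and its version for nondecreasing processes \cite{Kab99,CS06}.
After passing to forward convex combinations, $c^n\to c$ $\nu$-a.e.
Moreover, almost surely, $\int H\,dP^{n,i}$ and $\int H\,dQ^{n,i}$
converge to finite, adapted, right-continuous nondecreasing processes, at
all continuity points of the limits.

Since $H$ and $S$ are positive and continuous, the limits define
purchases and sales. The stock positions and the accumulated proceeds of
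trading converge at a dense set of times. By Fatou's lemma for
$\int_0^te^{-rs}c^n_s\,ds$, the limiting strategy with consumption $c$ is
solvent at those times. By right-continuity it is admissible, so
$c\in\sC(x)$.

The left side of \eqref{eq:tail} equals $\int(U(c)-U(b))^+d\nu$, and the
bound holds for every utility function. The right side tends to $0$ as
$b\to\infty$. Hence the sequence $U^+(c^n)$ is uniformly integrable.
Concavity and Fatou's lemma give $\sU(c)\ge\limsup_n\sU(c^n)=u(x)$.\qed

\section{The frictionless counterparts}\label{sec:shadow}

\subsection{An equivalent Black--Scholes market}
We prove Theorem \ref{thm:shadow}(1). It suffices to show that profile
prices in the market with Sharpe ratio $\theta_*$ also satisfy the
estimate of Theorem \ref{thm:main}.

That market is complete. A process $c$ is financeable in it from $x$ if
and only if $\int\xi c\,d\nu\le x$, where
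$\xi_t=\delta^{-1}e^{(\delta-r)t}\mathcal E(-\theta_*B^1)_t$. Let
$\xi^\uparrow$ be the increasing quantile function of $\xi$ under $\nu$,
and put $\Psi(s)=\int_0^s\xi^\uparrow$. We follow \cite{Dyb88}. Every
progressive set satisfies $\int_A\xi\,d\nu\ge\Psi(\nu(A))$, and equality
holds along an increasing family $(A_s)$ with $\nu(A_s)=s$. Using
$c=\int_0^\infty\ind_{A_{F(a)}}da$, we see that the price of $F$ is
exactly $\int_0^\infty\Psi(F(a))\,da$. It remains to check that
$\Psi\asymp\Phi$.

Suppose that $\theta_*>0$. Under $\nu$, the variable $\log(\delta\xi)$ is
a Brownian motion with drift, evaluated at an independent exponential
time. By the definition of $\theta_*$, the equation
\[
 \tfrac12\theta_*^2\gamma(\gamma-1)+(\delta-r)\gamma=\delta
\]
has the root $-q$. Its other root $\rho$ equals $1$ if $r=0$, and exceeds
$1$ if $r>0$. The density of $\log(\delta\xi)$ is proportional to
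$e^{qy}$ for $y<0$ and to $e^{-\rho y}$ for $y>0$. Hence
$\xi^\uparrow(s)\asymp s^{1/q}(1-s)^{-1/\rho}$, and $\Psi\asymp\Phi$.

If $\theta_*=0$, there are two possibilities. Either $p=1$ and
$\delta\xi^\uparrow(s)=(1-s)^{r/\delta-1}$, or $\delta=rp$ and
$\delta\xi^\uparrow(s)=s^{1/p-1}$. In both cases $\Psi\asymp\Phi$.\qed

\subsection{One consistent price for all utilities}
We now prove Theorem \ref{thm:shadow}(2), so let $p<1$. Put
$\hd=\delta(1+q)$ and, for a price system $Z$ and an integer $n\ge0$,
\[
 J_n(Z)=e^{-\hd n}\,\EE\big[(Z^0_n)^{-q}\big].
\]
A price system on $[0,n]$ is always extended by $Z_t=Z_nH_t/H_n$ for
$t>n$.

We use the superreplication theorem of Campi and Schachermayer
\cite{CS06}. It applies because $H\one$ takes values in the interior of
$\R_+D$. For our continuous prices it gives the following statement.
\begin{quote}
Let $g\ge0$ be bounded and $\sF_n$-measurable, with
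$\EE[Z^0_ng]\le Z^0_0$ for every price system $Z$. Then there is a
strategy with capital $1$ such that $\Liq(X_n)\ge g$, and such that
$Z\cdot X$ is a supermartingale on $[0,n]$ for every price system with
values in the interior of $\R_+D$.
\end{quote}
Taking $Z=Hk$ with $k$ in the relative interior of $D$ shows that
$\Liq(X_t)\ge0$ on $[0,n]$. So this strategy, liquidated at time $n$, is
admissible in our sense.

\medskip
\noindent\textbf{Claim 1:} \emph{If $Z$ is a price system with $Z^0>0$,
and $\tau\le n$ is a stopping time, then}
\begin{equation}\label{eq:stop}
 \EE\big[e^{-\hd\tau}(Z^0_\tau)^{-q}\big]\le KJ_n(Z).
\end{equation}
Let $j\le n$ be an integer. At time $j$, start a strategy with capital
$1$ whose liquidation value $Y$ at time $n$ satisfies
$\EE[Y^p\mid\sF_j]\ge v_{n-j}/2$. The conditional form of
\eqref{eq:budget} gives $\EE[Z^0_nY\mid\sF_j]\le Z^0_j$. By H\"older's
inequality,
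\[
 \tfrac12v_{n-j}\le(Z^0_j)^p\,\EE\big[(Z^0_n)^{-q}\mid\sF_j\big]^{1-p}.
\]
With \eqref{eq:v}, this becomes
$e^{-\hd j}(Z^0_j)^{-q}\le Ke^{-\hd n}\EE[(Z^0_n)^{-q}\mid\sF_j]$, which
proves \eqref{eq:stop} for integer-valued $\tau$. In general, $Z^0$ is a
supermartingale, and Jensen's inequality gives
$(Z^0_\tau)^{-q}\le\EE[(Z^0_{\lceil\tau\rceil})^{-q}\mid\sF_\tau]$. So
\eqref{eq:stop} follows, with an additional factor $e^{\hd}$.

\medskip
\noindent\textbf{Claim 2:} \emph{For each $n$ there is a price system
$Z^{(n)}$, with positive components, such that $Z^{(n)}_0=\one$ and
$J_n(Z^{(n)})\le K$.}
We use the truncated minimax argument of \cite{KS99}. Put
\[
 V(y)=y^{-q}/q,\qquad V_M(y)=\max_{0\le a\le M}\big(a^p/p-ay\big).
\]
Both functions are nonnegative and nonincreasing, and they agree for
$y\ge M^{p-1}$. Fix $M$ so large that $\EE[V(H_n);H_n<M^{p-1}]\le1$.
Consider the function
\[
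 (g,Z)\mapsto\EE\big[g^p/p-Z^0_ng\big]+Z^0_0 ,
\]
where $Z$ ranges over the convex cone of price systems, and $g$ over the
weak$^*$-compact set $\{g\in L^\infty(\sF_n):0\le g\le M\}$. It is affine
in $Z$, and concave and upper semicontinuous in $g$. Its infimum over $Z$
is $-\infty$ unless $g$ can be superreplicated with capital $1$. In that
case the infimum is $\EE g^p/p\le v_n/p$. By the minimax theorem, some
price system $Z$ satisfies $\EE V_M(Z^0_n)+Z^0_0\le2v_n/p$.

Since
\[
 V(Z^0_n+H_n)\le V_M(Z^0_n)+V(H_n)\ind_{\{H_n<M^{p-1}\}},
\]
the price system $Y=Z+H\one$ satisfies $\EE V(Y^0_n)+Y^0_0\le Kv_n$.
Hence $J_n(Y/Y^0_0)\le Ke^{-\hd n}v_n^{1+q}\le K$. Finally, fix $\eps>0$
such that $\one-\eps D\subseteq\R_+D$, and take
\[
 Z^{(n)}=\eps Y/Y^0_0+H\,\big(\one-\eps Y_0/Y^0_0\big).
\]

\medskip
\noindent\textbf{Claim 3:} \emph{There are numbers $1=R_0<R_1<\cdots$
with the following property. For each $n$ there is a price system $Z$
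with $Z_0=\one$ and $J_n(Z)\le K$, such that $0<Z^0\le R_mH$ on $[0,m]$
for every $m$.}
Choose the $R_m$ so that $\EE[(R_mH_m)^{-q}]\le2^{-m}$ for $m\ge1$. Start
from $Z=Z^{(n)}$, and modify it successively for $m=1,\dots,n$. Before
step $m$ we have $Z^0\le R_{m-1}H$ on $[0,m-1]$. Let $\tau>m-1$ be the
first time at which $Z^0=R_mH$. On $\{\tau>m\}$ we change nothing. On
$\{\tau\le m\}$ we redefine $Z$ after $\tau$ as follows.
\begin{itemize}
\item On $[\tau,m]$, put $Z_t=Z_\tau H_t/H_\tau$.
\item If $m<n$, use on $[m,m+1]$ the bridge from $Z_m/Z^0_m$, restarted
at time $m$ and multiplied by $Z^0_m$. On $[m+1,n]$ use $Z^{(n-m-1)}$,
restarted at time $m+1$ and multiplied by $Z^0_{m+1}$.
\end{itemize}
The pieces fit together continuously, so the result is a price system. It
is unchanged on $[0,m-1]$, and $Z^0\le R_mH$ on $[0,m]$. On
$\{\tau\le m\}$, the moment bounds for bridges and Claim 2 give
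\[
 e^{-\hd n}\,\EE\big[(Z^0_n)^{-q}\mid\sF_m\big]\le K(R_mH_m)^{-q}.
\]
Step $m$ therefore increases $J_n$ by at most $K2^{-m}$. After step $n$
we extend $Z$ beyond time $n$ as agreed above. This keeps $Z^0/H$
constant, and the claim follows.

\medskip
\noindent\textbf{Claim 4:} \emph{There is a price system $Z$ with
$Z_0=\one$, $Z^0\ge H/2$ and $\sup_mJ_m(Z)\le K$.}
Consider the price systems of Claim 3 for $n=1,2,\dots$. For fixed $m$
and $i$, their values $Z^i_mS^i_m$ are bounded in $L^2$. By Mazur's lemma
and a diagonal argument, some forward convex combinations converge in
$L^2$ for all $m$ and $i$. By Doob's inequality the convergence is
locally uniform in time, in probability. The limit $Z$ is therefore a
price system with $Z_0=\one$.

By \eqref{eq:stop} with $\tau=m$, each of the systems with $n\ge m$
satisfies $J_m\le K$. Convexity and Fatou's lemma give $J_m(Z)\le K$. It
remains to replace $Z$ by $(Z+H\one)/2$.

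\medskip
We can now complete the proof. Let $Z$ be as in Claim 4, and put
$\tS^i=S^iZ^i/Z^0$. This process lies between the bid and ask prices. It
is an It\^o process by martingale representation, and so it is a
consistent price.

For $a>0$ let $\tau_a=\inf\{t:e^{\delta t}Z^0_t\le a\}$. Applying
\eqref{eq:stop} to $\tau_a\wedge n$ and letting $n\to\infty$, we find a
constant $K_1$ such that
\[
 \nu\big(e^{\delta t}Z^0_t\le a\big)\le\EE e^{-\delta\tau_a}\le K_1a^q .
\]
Let $A$ be progressive with $s=\nu(A)>0$, and choose $a$ with
$K_1a^q=s/2$. Then $e^{\delta t}Z^0_t>a$ on a subset of $A$ of measure at
least $s/2$. Therefore
\[
 \EE\int_0^\infty Z^0_t\ind_A\,dt\ge\frac{as}{2\delta}\ge s^{1/p}/K .
\]
Since $Z^0\ge H/2$, Lemma \ref{lem:log} gives
\begin{equation}\label{eq:dual}
 \Phi(\nu(A))\le K\,\EE\int_0^\infty Z^0_t\ind_A\,dt .
\end{equation}

Let $c$ be financeable from $x$ in the frictionless market $\tS$. The
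processes $Z^0S^0$ and $Z^0\tS^i$ are martingales, and wealth is
nonnegative. Hence $\EE\int_0^\infty Z^0_tc_t\,dt\le x$. Integrating
\eqref{eq:dual} over the sets $A=\{c>a\}$ gives
$\int_0^\infty\Phi(F_c(a))\,da\le Kx$. By Theorem \ref{thm:main} there is
a $c'\in\sC(Kx)$ with $F_{c'}\ge F_c$. Thus $\sU(c)\le u(Kx)$ for every
utility function, and Theorem \ref{thm:shadow} is proved.\qed

\end{document}
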